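# Volume Growth Determines the Minimax Risk of Decentralized Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax excess risk of convex Lipschitz learning from i.i.d. data on every network and for every number of communication rounds, in high dimension and up to a subpolynomial factor. Suppose each machine holds $n$ samples, and $V_o(r)$ machines lie at distance less than $r$ from machine $o$. After $T-1$ rounds the risk is that of pooling $ns$ samples, where $s=\max_o\min_{1\le r\le T}V_o(r)(T/r)^2$. The lower bound applies to arbitrary randomized protocols with bounded messages. The spectral gap, the diameter and the average effective resistance each fail to determine the answer, by polynomial factors.

## 1 Introduction

Machines connected by a graph hold independent samples from one distribution and wish to minimize a convex Lipschitz loss. With $m$ machines and $n$ samples on each, pooling the data would give excess risk of order $1/\sqrt{mn}$. We ask how much of this accuracy can be reached in $R$ rounds of communication between neighbors, and which property of the graph decides it.

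The standard guarantees are spectral. For arbitrary local objectives, Scaman et al. (2018) reach accuracy $\varepsilon$ in $O(1/(\varepsilon\sqrt{\mathrm{gap}}))$ rounds, which is $\sqrt{mn/\mathrm{gap}}$ at the statistical accuracy. Their matching lower bound concerns black-box methods, adversarial objectives and a specially chosen graph. Kluger et al. (2026) give nearly matching bounds for stochastic gradient methods, with a lower bound for linear-span algorithms. Richards and Rebeschini (2019) show that i.i.d. data weaken the effect of the network in least squares. Vogels et al. (2022) observe that the gap predicts performance poorly on such data, and analyze decentralized SGD through the whole spectrum. None of these works identifies what the best protocol can do on a given graph.

For all-to-all communication, Arjevani and Shamir (2015) prove round lower bounds under a structural assumption on the algorithm. They note that their instances are not randomly partitioned, and they ask for multi-round bounds without the assumption. Zhang and Jaillet (2025) match their non-smooth bounds under a similarity condition on the local objectives. We assume no such condition, and uniform convergence can fail in our setting (Shalev-Shwartz et al., 2009). Lee et al. (2015) treat smooth, randomly partitioned finite sums, with a lower bound for a class of first-order methods.

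Here we show that the answer on every graph is given by the growth of balls around the best center. Quadratic growth is critical: any network that attains it around one machine is as good as the complete graph, up to a subpolynomial factor. Our algorithm replaces the shared predictor by softly coupled local predictors, and uses nearby data to precondition distant data at every scale. Our lower bound interleaves frequent and rare pieces of the loss, so that slow growth at any one scale delays every protocol.

**Notations** Boldface letters are vectors, $\|\cdot\|$ is the Euclidean norm, and $\|\mathbf x\|_{L^2}=(\mathbb E\|\mathbf x\|^2)^{1/2}$. We write $[k]=\{1,\dots,k\}$, and $|G|$ for the number of machines. Entrop and mutual information are in nats. The letters $c,C$ denote positive absolute constants.

## 2 Convex learning on a network

The loss $\ell(\mathbf w,z)$ is convex and $L$-Lipschitz in $\mathbf w\in\mathbb R^d$, and $F(\mathbf w)=\mathbb E_{z\sim\mathcal D}\,\ell(\mathbf w,z)$. The data are $m$ *batches* of $n$ independent samples from $\mathcal D$. Each batch is stored at a known vertex of a known connected graph $G$. The standard case has one batch per machine, but we allow any placement. Taking $n=1$ covers unequal sample sizes, and machines without data model slow links.

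In each of $R$ synchronous rounds, every machine sends $b$ bits to each neighbor. Local computation and shared randomness are free. A machine chosen in advance by the protocol then outputs $\widehat{\mathbf w}\in\mathbb R^d$. The excess risk is
$$\mathbb E F(\widehat{\mathbf w})-\min_{\|\mathbf w\|\le B}F(\mathbf w).$$

**Effective number of batches** Let $T=R+1$, and let $V_o(r)$ count the batches at distance less than $r$ from machine $o$. Define
$$s=\max_o\ \min_{r\in[T]}\ V_o(r)\,(T/r)^2. \tag{1}$$
Then $1\le s\le m$, and no machine holds more than $s$ batches. Set
$$\Lambda=\lceil\log_2(mnd)\rceil+100,\qquad \Gamma=\exp\Big(C\sqrt{\ln(m\Lambda)\ln\Lambda}\Big).$$
We have $\Gamma=m^{o(1)}$ whenever $\log(nd)=m^{o(1)}$.

**Theorem 1.** *For every graph, placement and $R\ge0$, the following hold.*

*(a) If $b\ge Cd\Lambda^3$, then for every loss some protocol has excess risk at most $12\,\Gamma LB/\sqrt{ns}$ for all distributions.*

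*(b) If $d\ge Cnm^3\log^4(2m)\log(2m|G|Tb)$, then there is a loss for which every protocol has excess risk at least*
$$\frac{c\,LB}{\sqrt{ns}\,\log^2(2m)}$$
*for some distribution.*

The two conditions are compatible, since (b) needs only a dimension logarithmic in the message length. The bounds differ by a factor $O(\Gamma\log^2(2m))$. We do not know whether this gap can be made polylogarithmic on all graphs.

Table 1 evaluates (1). Its last column is necessary for the pooled rate $O(LB/\sqrt{mn})$ up to logarithms, by Theorem 1(b). It is sufficient up to a factor $O(\Gamma)$, by Theorem 4 below.

Table 1: One batch per machine. Entries are up to constants, which may depend on the torus dimension or the expansion.

| Network | $s$ | Rounds until $s\asymp m$ |
|---|---|---|
| complete graph, or two equal cliques joined by an edge | $\min(m,T^2)$ | $\sqrt m$ |
| bounded-degree expander, or torus of dimension $\ge2$ | $\min(m,T^2)$ | $\sqrt m$ |
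| all balls of size $\asymp\min(m,r^\alpha)$, $1\le\alpha\le2$ | $\min(m,T^\alpha)$ | $m^{1/\alpha}$ |
| cycle | $\min(m,T)$ | $m$ |
| complete binary tree, each edge subdivided into $k$ edges | $\min(m,T+T^2/k)$ | $\sqrt{mk}$ |

## 3 Distributed algorithm

Fix a machine $o$, order the batches by distance from it, and keep the first $N$. Let $\widehat F_i$ be the empirical loss of batch $i$.

### 3.1 Relaxing consensus

Although all batches share one task, we give each its own predictor, as in the multi-task objective of Evgeniou and Pontil (2004):
$$\min_{\mathbf w,\mathbf u_1,\dots,\mathbf u_N}\ \frac1N\sum_{i=1}^N\Big[\widehat F_i(\mathbf u_i)+\frac\gamma2\|\mathbf u_i-\mathbf w\|^2\Big]+\frac\lambda2\|\mathbf w\|^2. \tag{2}$$
We set $\lambda=4L/(B\sqrt{Nn})$ and $\gamma=N\lambda/2$. The per-task stability argument of Wang et al. (2018, Lemma 1) shows that this finite coupling is enough.

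**Lemma 2.** *If $\mathbf w_0$ is the $\mathbf w$-component of the solution of (2), then $(1+2/N)\mathbf w_0$ has excess risk at most $3.5\,LB/\sqrt{Nn}$.*

To eliminate the local predictors, define
$$g_i(\mathbf x)=\frac{\gamma}{L^2}\min_{\mathbf u}\Big[\widehat F_i(\mathbf u)+\frac\gamma2\Big\|\mathbf u-\frac L\gamma\mathbf x\Big\|^2\Big].$$
These rescaled Moreau envelopes are i.i.d., convex, 1-Lipschitz and 1-smooth. For a list $S$ of them, let $g_S$ be their average and let
$$P_{S,\mu}(\mathbf c)=\arg\min_{\mathbf x}\ g_S(\mathbf x)+\frac\mu2\|\mathbf x-\mathbf c\|^2.$$
This map is nonexpansive and moves $\mathbf c$ by at most $1/\mu$. For the full list, $\mathbf w_0=(L/\gamma)P_{S,2/N}(\mathbf 0)$. The condition number is thus $O(N)$, whatever the value of $n$.

### 3.2 Preconditioning with nearby data

A short list can stand in for a long one, through the corrected proximal step of Shamir et al. (2014). We need the following dimension-free guarantee.

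**Lemma 3.** *Fix $S,\mathbf x,\mathbf y$. Let $\mathbf x^*=P_{S,\mu}(\mathbf y)$, and let $v(\mathbf u)^2$ be the average of $\|\nabla g(\mathbf u)-\nabla g(\mathbf x^*)\|^2$ over $g\in S$. Let $S'$ consist of $M\ge16/\mu$ independent uniform draws from $S$, and put*
$$\mathbf x^+=P_{S',\mu}\Big(\mathbf y+\frac{\nabla g_{S'}(\mathbf x)-\nabla g_S(\mathbf x)}{\mu}\Big). \tag{3}$$
*Then $\|v(\mathbf x^+)\|_{L^2}\le v(\mathbf x)/3$ and $\|\mathbf x^+-\mathbf x^*\|_{L^2}\le v(\mathbf x)/(4\sqrt\mu)$.*

Two obstacles remain. First, uniform draws usually lie far from $o$. Because the list is exchangeable, we can simulate them with its first few entries, as in the data allocation of Lee et al. (2015). Second, those few entries must be reused many times, so the iterates could overfit them. We remove the dependence by solving each subproblem accurately and rounding the answer to a randomly shifted grid. Saks and Zhou (1999) used such rounding to recycle random bits.

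We combine these steps with accelerated proximal point iterations (Frostig et al., 2015; Lin et al., 2015). The resulting recursion resembles the preconditioning chains of Spielman and Teng (2014). For $N\ge2$, set
$$J=\Big\lceil\sqrt{\ln N/\ln\Lambda}\Big\rceil,\quad q=N^{1/J},\quad \mu_j=2q^{-j},$$
$$\kappa=\Lambda^4,\quad \Theta=2^{\Lambda^2},\quad \zeta_j=\Theta^{-3(J+1-j)}.$$
For $j\ge1$, define $\nu$ by $1/\nu=1/\mu_j-1/\mu_{j-1}$, and let
$$\Psi(\mathbf y)=\min_{\mathbf x}\Big[g_S(\mathbf x)+\frac{\mu_{j-1}}2\|\mathbf x-\mathbf y\|^2\Big]+\frac\nu2\|\mathbf y-\mathbf c\|^2. \tag{4}$$
This function is $\nu$-strongly convex and $q\nu$-smooth, with gradient
$$\mu_{j-1}\big(\mathbf y-P_{S,\mu_{j-1}}(\mathbf y)\big)+\nu(\mathbf y-\mathbf c).$$
Minimizing over $\mathbf y$ first shows that its minimizer $\mathbf y^*$ satisfies $P_{S,\mu_{j-1}}(\mathbf y^*)=P_{S,\mu_j}(\mathbf c)$.

---

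**Algorithm 1** $\mathrm{Prox}_j(S,\mathbf c)$, which approximates $P_{S,\mu_j}(\mathbf c)$.

**If $j=0$:** start at $\mathbf x=\mathbf c$ and repeat $\mathbf x\leftarrow\mathbf c-\frac12\nabla g_S(\mathbf x)$ a total of $\kappa$ times.

**If $j\ge1$:** run $\lceil\kappa\sqrt q\rceil$ steps of Nesterov's method on (4), starting at $\mathbf c$, and apply $P_{S,\mu_{j-1}}$ to the last iterate. Replace every evaluation of $P_{S,\mu_{j-1}}(\mathbf y)$ by the following, with fresh random bits.

1. Let $M=\lceil8q^{j-1}\rceil$. Draw $\kappa M$ independent uniform positions in $S$, and relabel the distinct values as $1,2,\dots$ in order of first appearance. Deal the entries at the relabeled positions cyclically into lists $S_1,\dots,S_\kappa$.
2. Set $\mathbf x_0=\mathbf y$. For $a=1,\dots,\kappa$, obtain $\mathbf x_a$ from $\mathbf x_{a-1}$ by (3) with $S'=S_a$ and $\mu=\mu_{j-1}$, using $\mathrm{Prox}_{j-1}$ for the proximal map.
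3. Round $\mathbf x_\kappa$ to the nearest point of a uniformly shifted copy of $(\zeta_j/\Theta)\mathbb Z^d$.

**Output:** the result, projected onto the ball of radius $1/\mu_j$ around $\mathbf c$.

---

Machine $o$ runs $\mathrm{Prox}_J((g_1,\dots,g_N),\mathbf 0)$ and multiplies the result by $(1+2/N)L/\gamma$. It obtains each gradient by broadcasting the query along a shortest-path tree and summing the replies on the way back. For $N=1$, the machine holding the batch solves (2) alone and gives the output.

**Theorem 4.** *Suppose batch $i$ is within distance $\rho\sqrt i$ of $o$ for every $i\le N$. Then this protocol has excess risk at most $4LB/\sqrt{Nn}$. It uses at most $\Gamma\rho\sqrt N$ rounds and messages of $O(d\Lambda^3)$ bits.*

Theorem 1(a) follows. Let $o$ attain (1). For $i\le s$, the radius $r=\lceil T\sqrt{i/s}\rceil$ has $V_o(r)\ge i$, so we may take $\rho=T/\sqrt s$. Choose $N=\max(1,\lfloor s/(4\Gamma^2)\rfloor)$, which is at least $s/(8\Gamma^2)$. The number of rounds is then at most $\lfloor T/2\rfloor\le R$.

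## 4 Lower bound

By scaling, take $L=B=1$. The parameters in this section are separate from those of Section 3. We use parallel chains, as in Lee et al. (2015), and maxima over exponentially many nearly orthogonal vectors, as in Feldman (2016).

### 4.1 A loss with links at every scale

Let $J\ge0$ be the least integer with $4^J\ge s$, and let $p=\lceil\log_2(400m^2)\rceil$.

- A *stage* of level $j$ is a sequence of $p$ links, all of level $j$.
- A *block* of level 0 is one stage of level 0. A block of level $j\ge1$ is two blocks of level $j-1$ followed by a stage of level $j$.
- A *chain* is two blocks of level $J$. It contains $2^{J+1-j}$ stages of level $j$.

Number the links of a chain $1,\dots,k$, so that $k=O(p\sqrt s)$. For a link $l$ of level $j$, put $W_l=2n4^j$, and put $W_{k+1}=0$. With $\omega_l=\sqrt{W_l}+\sqrt{W_{l+1}}$,
$$\Omega:=\sum_{l=1}^k\omega_l\le 2p(J+1)2^{J+1}\sqrt{2n}\le12p(J+1)\sqrt{ns}. \tag{5}$$

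**Pointers** Let $\beta=|G|^2Tb$ and $Q=10^6k^4\beta$. There are $D=2n4^J$ chains. Link $l$ of chain $a$ carries a table $f_{a,l}:[Q]^{l-1}\to[Q]$. The tables define a path: $\pi_{a,0}$ is empty and $\pi_{a,l}=(\pi_{a,l-1},f_{a,l}(\pi_{a,l-1}))$.

Assign unit vectors $\mathbf e(\sigma)\in\mathbb R^{d_0}$ to the strings over $[Q]$ of lengths $1,\dots,k-1$, with pairwise inner products at most $1/(20k)$ in absolute value. Random signs and Hoeffding's inequality give such vectors with $d_0=O(k^3\log Q)$. For strings of length $k$, set $\mathbf e(\sigma,i)=(-1)^i\mathbf e(\sigma)$.

**Samples** The predictor has components $\mathbf w_{a,l}\in\mathbb R^{d_0}$. Under the hypothesis of Theorem 1(b) we have $Dkd_0\le d$, and we ignore any extra coordinates. Write $\mathbf y_{a,l}=\sqrt{D\Omega/\omega_l}\,\mathbf w_{a,l}$ and
$$h_{a,l}(\mathbf w)=\max_{\sigma\in[Q]^{l-1}}\Big[\langle\mathbf e(\sigma),\mathbf y_{a,l-1}\rangle-\langle\mathbf e(\sigma,f_{a,l}(\sigma)),\mathbf y_{a,l}\rangle\Big]_+ ,$$
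where the first inner product is read as 1 when $l=1$.

A sample $z$ consists of independent uniform subsets $z_l\subseteq[D]$ of size $D/W_l$, for $l\in[k]$, together with the tables $f_{a,l}$ for $a\in z_l$. Its loss is
$$\ell(\mathbf w,z)=\frac1\Omega\sum_{l=1}^k\frac1{|z_l|}\sum_{a\in z_l}h_{a,l}(\mathbf w),\qquad\text{so that}\qquad F=\frac1{\Omega D}\sum_{a,l}h_{a,l}.$$
Each choice of tables determines a distribution $\mathcal D$.

**Lemma 5.** *The loss is convex and 1-Lipschitz, and $\min_{\|\mathbf w\|\le1}F(\mathbf w)\le1/(10\Omega)$. If $\langle\mathbf e(\pi_{a,k}),\mathbf y_{a,k}\rangle\le0$, then $\sum_lh_{a,l}(\mathbf w)\ge1$.*

### 4.2 Following a chain through the network

Fix one chain $a$. Let $H_l$ be the set of machines that have a sample with $a\in z_l$. A *tour* is a sequence $u_1,\dots,u_k$ with $u_l\in H_l$. Its length is $\sum_{l<k}\mathrm{dist}(u_l,u_{l+1})$.

**Lemma 6.** *With probability at least $0.99$, there is no tour of length at most $R$.*

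We must show that no protocol can do better than following a tour. The sets $H_l$ overlap, so a message can mix several tables. We handle this with one-way pointer jumping in the number-on-the-forehead model. The next lemma is a version of the theorem of Viola and Wigderson (2009). Its proof in Appendix E is an entropy form of their argument.

**Lemma 7.** *Let $f_1,\dots,f_k$ be independent uniform tables as above, with path $(\pi_l)$. Suppose $M_l$ takes at most $2^\beta$ values and is a function of $M_{<l}$ and the tables other than $f_l$. Then $(f_{<k},M_{<k},f_k(\pi_{k-1}))$ is within total variation $0.02$ of $(f_{<k},M_{<k},U)$, where $U$ is independent and uniform on $[Q]$.*

Appendix F combines these lemmas to prove Theorem 1(b).

## 5 Connection to spectral bounds

Take one batch per machine. Let $\mathbf L$ be the graph Laplacian, with eigenvalues $0=\lambda_1\le\dots\le\lambda_m$ and pseudoinverse $\mathbf L^+$.

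**Spectral gap** The cycle and the two joined cliques both have $\lambda_2/\lambda_m\asymp m^{-2}$. They need $m^{1+o(1)}$ and $m^{1/2+o(1)}$ rounds, respectively, to reach the pooled rate.

**Resistance and diameter** Start from a complete binary tree of depth $h$. Form one network by subdividing every edge into $2^h$ edges. Form another by subdividing each edge at depth $j$ into $2^j$ edges. Both have $m\asymp4^h$ and maximum degree three. Up to logarithms, both have diameter and average effective resistance $\sqrt m$.

The first network needs $m^{3/4+o(1)}$ rounds, by Table 1. In the second, balls around the root grow quadratically, so $m^{1/2+o(1)}$ rounds suffice.

**Laplacian regularization** One could couple the local predictors along the edges of $G$ instead of using (2). For ridge parameter $\eta$ and graph parameter $\tau$, Wang et al. (2018, Lemma 1) bound the average generalization gap of that estimator by
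$$\frac{4L^2}{mn}\sum_{i=1}^m\frac1{\eta+\tau\lambda_i}.$$
Taking $\eta\asymp L/(B\sqrt{mn})$ and $\tau=\eta\operatorname{tr}\mathbf L^+$ gives the pooled rate on average over machines. Accelerated proximal gradient then takes $\widetilde O(\sqrt{\lambda_m\operatorname{tr}\mathbf L^+})$ rounds with real-valued messages. This meets our lower bound up to logarithms on cycles, tori and expanders. On the second tree it gives $m^{3/4}$, which the preconditioning of Section 3.2 improves polynomially.

## A Proof of Lemma 2

Replace one sample of batch $i$, and let $\Delta$ denote the change in the solution of (2). Adding the strong convexity inequalities at the two minimizers gives
$$\frac\gamma N\|\Delta\mathbf u_i-\Delta\mathbf w\|^2+\lambda\|\Delta\mathbf w\|^2\le\frac{2L}{Nn}\|\Delta\mathbf u_i\|.$$
By Cauchy–Schwarz, the left side is at least $\|\Delta\mathbf u_i\|^2/(N/\gamma+1/\lambda)=\lambda\|\Delta\mathbf u_i\|^2/3$. Hence $\|\Delta\mathbf u_i\|\le6L/(\lambda Nn)$.

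Exchanging a sample with an independent copy now yields $\mathbb E[F(\mathbf u_i)-\widehat F_i(\mathbf u_i)]\le6L^2/(\lambda Nn)$. Compare the solution with the point whose components all equal a fixed $\mathbf w^*$ of norm at most $B$:
$$\frac1N\sum_i\mathbb EF(\mathbf u_i)\le F(\mathbf w^*)+\frac{\lambda B^2}2+\frac{6L^2}{\lambda Nn}=F(\mathbf w^*)+\frac{3.5\,LB}{\sqrt{Nn}}.$$
Optimality in $\mathbf w$ gives $\frac1N\sum_i\mathbf u_i=(1+\lambda/\gamma)\mathbf w_0=(1+2/N)\mathbf w_0$. Convexity of $F$ finishes the proof. ∎

## B Proof of Lemma 3

Index the draws by $1,\dots,M$, and let index 0 be one more independent draw. For draw $i$, with function $g$, put $\mathbf r_i(\mathbf u)=\nabla g(\mathbf u)-\nabla g(\mathbf x^*)$. Write $v=v(\mathbf x)$. The optimality conditions for $\mathbf x^+$ and $\mathbf x^*$ give
$$\frac1M\sum_{i=1}^M\mathbf r_i(\mathbf x^+)+\mu(\mathbf x^+-\mathbf x^*)=\boldsymbol\varepsilon:=\frac1M\sum_{i=1}^M\mathbf r_i(\mathbf x)-\mathbb E\,\mathbf r_0(\mathbf x),$$
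and $\|\boldsymbol\varepsilon\|_{L^2}\le v/\sqrt M$. Take the inner product with $\mathbf x^+-\mathbf x^*$. Co-coercivity of the gradients gives
$$\frac1M\sum_i\|\mathbf r_i(\mathbf x^+)\|^2+\mu\|\mathbf x^+-\mathbf x^*\|^2\le\|\boldsymbol\varepsilon\|\,\|\mathbf x^+-\mathbf x^*\|.$$
Thus $\|\mathbf x^+-\mathbf x^*\|\le\|\boldsymbol\varepsilon\|/\mu$, which proves the second claim. Also, the first term is at most $\|\boldsymbol\varepsilon\|^2/(4\mu)$. By symmetry, $\|\mathbf r_1(\mathbf x^+)\|_{L^2}\le v/8$.

Let $\widetilde{\mathbf x}$ be the result of (3) when draw 1 is replaced by draw 0. The new objective is $\mu$-strongly convex, and its gradient at $\mathbf x^+$ is
$$\frac1M\big[\mathbf r_0(\mathbf x^+)-\mathbf r_0(\mathbf x)-\mathbf r_1(\mathbf x^+)+\mathbf r_1(\mathbf x)\big].$$
Put $A=\|v(\mathbf x^+)\|_{L^2}=\|\mathbf r_0(\mathbf x^+)\|_{L^2}=\|\mathbf r_1(\widetilde{\mathbf x})\|_{L^2}$. Since $\mathbf r_1$ is 1-Lipschitz,
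$$A\le\frac v8+\|\widetilde{\mathbf x}-\mathbf x^+\|_{L^2}\le\frac v8+\frac1{16}\Big(A+2v+\frac v8\Big).$$
Hence $A\le33v/120\le v/3$. ∎

## C Proof of Theorem 4

The case $N=1$ is Lemma 2, so let $N\ge2$. Our parameters satisfy $J\le\sqrt\Lambda$ and $\zeta_0\ge2^{-\Lambda^3}$. A call makes at most $2\kappa\sqrt q$ evaluations by steps 1–3. It therefore makes at most $K=2\kappa^2\sqrt q$ direct recursive calls, and $K^J\le\Lambda^{9J}\sqrt N\le2^{10\Lambda}$.

Queries and individual gradients are rounded to fixed grids, and sums are computed exactly. We choose the grids so that each gradient has error at most $\xi=\zeta_0/(2N)$. The computed value of $\nabla g_S(\mathbf x)$ then does not depend on the order of $S$.

**Claim.** Fix $\mathbf c$ and a multiset, and let $S$ be a uniformly random ordering of it. Then $\mathrm{Prox}_j(S,\mathbf c)$ is within $\zeta_j$ of $P_{S,\mu_j}(\mathbf c)$, except with probability at most $\delta_j$, where
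$$\delta_0=0,\qquad \delta_j=K\big(\delta_{j-1}+3N\sqrt d\,\Theta^{-2}\big).$$

The final projection cannot increase the error. For $j=0$ the iteration contracts by $1/2$, so its error is at most $2^{-\kappa}+\xi\le\zeta_0$. We now take $j\ge1$ and argue by induction.

**One evaluation at a fixed point** Fix $\mathbf y$, and put $\mathbf x^*=P_{S,\mu_{j-1}}(\mathbf y)$. The relabeling in step 1 extends to a permutation of the positions that depends only on the drawn positions. Applying it to $S$ gives a uniform ordering independent of those positions. Hence $S_1,\dots,S_\kappa$ consist of independent uniform draws from the multiset.

Condition on the earlier recursive calls of this evaluation and on the multiset of $S_a$. The center passed to call $a$ is then fixed, and the order of $S_a$ is uniform. So the call fails with probability at most $\delta_{j-1}$.

Consider the modified process in which failed answers are replaced by exact ones. It differs from the real process with probability at most $\kappa\delta_{j-1}$. Each of its steps is within $\zeta_{j-1}+2\xi/\mu_{j-1}\le2\zeta_{j-1}$ of the exact step (3). The function $v$ of Lemma 3 is 1-Lipschitz and at most 2. Therefore
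$$\|v(\mathbf x_a)\|_{L^2}\le\tfrac13\|v(\mathbf x_{a-1})\|_{L^2}+2\zeta_{j-1},\qquad \|v(\mathbf x_{\kappa-1})\|_{L^2}\le4\zeta_{j-1}.$$
The second part of Lemma 3 gives $\mathbb E\|\mathbf x_\kappa-\mathbf x^*\|\le3N\zeta_{j-1}$ in the modified process.

A randomly shifted grid of mesh $h$ rounds two points differently with probability at most $\sqrt d/h$ times their distance. Here $\zeta_{j-1}/h=\Theta^{-2}$. Thus step 3 returns exactly the rounding of $\mathbf x^*$, except with probability at most
$$\kappa\delta_{j-1}+3N\sqrt d\,\Theta^{-2}. \tag{6}$$

**Adaptive evaluations** Consider an ideal execution that rounds the exact proximal points, using the same shifts. Each of its queries depends only on $\mathbf c$, the multiset and earlier shifts. The query is therefore independent of the ordering and of the current random bits, so (6) applies to it. By a union bound, the real and ideal executions coincide except with probability at most $\delta_j$.

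**Acceleration** We use Proposition 4 of Schmidt et al. (2011). For a $\nu$-strongly convex, $q\nu$-smooth function with gradient errors $\boldsymbol\epsilon_i$, Nesterov's method with step $1/(q\nu)$ and momentum $(\sqrt q-1)/(\sqrt q+1)$ satisfies
$$\sqrt{\Psi(\mathbf y_t)-\Psi^*}\le(1-q^{-1/2})^{t/2}\sqrt{2(\Psi(\mathbf y_0)-\Psi^*)}+\sqrt{\frac2\nu}\sum_{i=1}^t(1-q^{-1/2})^{(t-i)/2}\|\boldsymbol\epsilon_i\|.$$
Since $\|\nabla\Psi(\mathbf c)\|\le1$, the initial gap is at most $1/(2\nu)$. If every proximal evaluation has error at most $\theta$, it follows that
$$\|\mathbf y_t-\mathbf y^*\|\le Ne^{-t/(2\sqrt q)}+4q^{3/2}\theta. \tag{7}$$
In the ideal execution we may take $\theta=\sqrt d\,\zeta_j/\Theta$. The last evaluation is nonexpansive and adds error $\theta$. The total error is at most $Ne^{-\kappa/2}+5q^{3/2}\theta\le\zeta_j$. This proves the claim.

**Risk** The list $(g_1,\dots,g_N)$ is exchangeable, so the claim applies to it. We have $\delta_J\le3JK^JN\sqrt d\,\Theta^{-2}\le1/\Theta$. By the final projection, the error is at most $N$ even on failure. The expected error is thus at most $\zeta_J+N/\Theta\le1/(3n)$. After rescaling, this adds at most $L^2/(\gamma n)=LB/(2\sqrt{Nn})$ to the bound of Lemma 2.

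**Rounds** In step 1, the $t$-th relabeled position is at most $t$. So entry $i$ of a sublist comes from the first $\kappa i$ entries of its parent. A level-$j$ list has at most $9q^j$ entries, all among the first $\min(N,9\kappa^{J-j}q^j)$ batches. The multiplicities are known to all machines from the shared randomness.

A gradient query on this list or its sublists therefore costs at most $6\rho\sqrt{\kappa^{J-j}q^j}$ rounds. There are at most $K^{J-j}$ calls at level $j$, each making at most $2K$ queries. The total is at most
$$12K\rho\sqrt N\sum_{j=0}^J(2\kappa^{5/2})^{J-j}\le48\kappa^2\sqrt q\,(2\kappa^{5/2})^J\rho\sqrt N\le\Gamma\rho\sqrt N.$$
The last step uses $\ln q\le\sqrt{\ln N\ln\Lambda}$ and $J\ln\Lambda\le\sqrt{\ln N\ln\Lambda}+\ln\Lambda$.

**Bits** The projections ensure that every evaluation has error $O(N)$, even on failure. By (7), applied at each level, all query points have norm $2^{O(\Lambda)}$. Precision $\xi$ therefore needs $O(\Lambda^3)$ bits per coordinate. ∎

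## D Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* The loss is a maximum of affine functions. In any one of them, consider the gradient with respect to $(\mathbf w_{a,l})_{a\in[D]}$. Link $l$ contributes $|z_l|$ orthogonal components, of total norm at most
$$\frac{\sqrt{|z_l|}}{\Omega|z_l|}\sqrt{\frac{D\Omega}{\omega_l}}=\sqrt{\frac{W_l}{\Omega\omega_l}}.$$
Link $l+1$ contributes at most $\sqrt{W_{l+1}/(\Omega\omega_l)}$. The sum is $\sqrt{\omega_l/\Omega}$, and the squares of these bounds add up to 1.

The point with $\mathbf y_{a,l}=\mathbf e(\pi_{a,l})$ has $\|\mathbf w\|=1$. There, the term $\sigma=\pi_{a,l-1}$ of $h_{a,l}$ vanishes, and every other term is at most $2/(20k)$. Hence $F\le1/(10\Omega)$.

Finally, choosing $\sigma=\pi_{a,l-1}$ in each link and telescoping gives $\sum_lh_{a,l}\ge1-\langle\mathbf e(\pi_{a,k}),\mathbf y_{a,k}\rangle$. ∎

*Proof of Lemma 6.* Let $o$ be a machine with data. By (1), some $r\in[T]$ satisfies $1\le V_o(r)\le s(r/T)^2$. Let $j(o)\in\{0,\dots,J\}$ be least with $4^{j(o)}\ge s(r/T)^2$. Then $2^{j(o)}<2\sqrt s\,r/T$, so $T2^{j(o)-J-1}<r$. The closed ball $\mathcal B_o$ of radius $T2^{j(o)-J-1}$ around $o$ thus contains at most $4^{j(o)}$ batches.

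For a link $l$ of level $j(o)$, the set $H_l$ meets $\mathcal B_o$ with probability at most $n4^{j(o)}/W_l=1/2$. These events are independent over $l$. There are at most $m$ machines with data and at most $4m$ stages of each level. So, except with probability $4m^22^{-p}\le0.01$, the following holds for every such $o$:

(∗) every stage of level $j(o)$ has a link $l$ with $H_l\cap\mathcal B_o=\emptyset$.

Suppose a tour has length at most $R$. Its part in one of the two level-$J$ blocks has length at most $T/2$. Repeatedly choosing the shorter sub-block gives nested blocks, in which the part at level $j$ has length at most $T2^{j-J-1}$.

Let $o$ be a machine visited in the innermost block. The whole part in the chosen block of level $j(o)$ lies in $\mathcal B_o$. That block ends with a stage of level $j(o)$, which contradicts (∗). ∎

## E Proof of Lemma 7

Put $t=10^4k^3\beta$ and $\epsilon=1/(100k)$, so that $\sqrt{k\beta/t}=t/Q=\epsilon$.

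For $l=1,\dots,k$ we construct a list $Z_l$ of $t^{l-1}$ *records* $(f^r_{<l},M^r_{<l})$, jointly distributed with $f_{\ge l}$. Record $r$ determines a path $\pi^r_{l-1}$. Call it *new* if no earlier record has the same path. We maintain three properties:

1. Each record, together with $f_{\ge l}$, has the law of $(f_{<l},M_{<l},f_{\ge l})$.
2. $I(Z_l;f_{\ge l})\le(l-1)\beta t^{l-2}$.
3. The expected fraction of records that are not new is at most $2(l-1)\epsilon$.

For $l=1$, take one empty record.

**Near-uniformity** Let $\Delta_r$ be the total variation distance from uniform of the law of $f_l(\pi^r_{l-1})$ given $(Z_l,f_{>l})$. New records refer to distinct entries of $f_l$. Pinsker's inequality and subadditivity of entropy give
$$\mathbb E\sum_{r\text{ new}}\Delta_r^2\le H(f_l)-H(f_l\mid Z_l,f_{>l})=I(Z_l;f_l\mid f_{>l})\le t^{l-1}\epsilon^2.$$
By Cauchy–Schwarz,
$$t^{1-l}\,\mathbb E\sum_{r\text{ new}}\Delta_r\le\epsilon. \tag{8}$$

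**Inductive step** For each record, compute $M^r_l$ from the record and $f_{>l}$. This is possible because $M_l$ does not use $f_l$. Draw $f_l^1,\dots,f_l^t$ independently from the law of $f_l$ given $(Z_l,f_{>l})$. Form record $(r,i)$ by appending $(f^i_l,M^r_l)$ to record $r$, and list these records lexicographically.

Property 1 persists, because $(Z_l,f_l^i,f_{>l})$ has the law of $(Z_l,f_l,f_{>l})$.

For property 2, conditional independence gives
$$I(f_l^1,\dots,f_l^t;f_{>l}\mid Z_l)\le t\big[H(f_l)-H(f_l\mid Z_l,f_{>l})\big]=t\,I(Z_l;f_l\mid f_{>l}).$$
The new messages have entropy at most $\beta t^{l-1}$. By the chain rule,
$$I(Z_{l+1};f_{>l})\le t\,I(Z_l;f_{\ge l})+\beta t^{l-1}\le l\beta t^{l-1}.$$

For property 3, suppose $r$ is new. Then $(r,i)$ can repeat only the path of some $(r,i')$ with $i'<i$. This has conditional probability at most $t/Q+\Delta_r$. By (8), the expected fraction of repeats grows by at most $2\epsilon$.

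**Conclusion** At $l=k$, property 3 and (8) show that the average of $\mathbb E\Delta_r$ over all records is at most $2k\epsilon=0.02$. By property 1 and data processing, the distance in the lemma is at most $\mathbb E\Delta_r$ for every $r$. ∎

## F Proof of Theorem 1(b)

Draw all tables independently and uniformly. Fix the randomness of the protocol, and fix a chain $a$.

The output machine holds at most $s\le4^J$ batches, and link $k$ has level $J$. So this machine belongs to $H_k$ with probability at most $1/2$. By Lemma 6, with probability at least $0.49$ it lies outside $H_k$ and no tour has length at most $R$. Condition on sample subsets with these two properties, and on the tables of all other chains. The tables $f_l=f_{a,l}$ remain independent and uniform.

Define arrival times by $\tau_0\equiv0$ and
$$\tau_l(v)=\min_{u\in H_l}\big[\tau_{l-1}(u)+\mathrm{dist}(u,v)\big],$$
with $\min\emptyset=\infty$. For neighbors $u,v$ we have $\tau_l(v)\le\tau_l(u)+1$. It follows that $\tau_l\ge\tau_{l-1}$, with equality on $H_l$. Since there is no short tour, $\tau_k>R$ everywhere.

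Assign the messages sent by $v$ in round $t+1$ to the unique index $l$ with $\tau_{l-1}(v)\le t<\tau_l(v)$. Let $M_l$ collect the messages assigned to $l$. It has a fixed length of at most $\beta$ bits.

The sender $v$ of such a message is outside $H_l$, so its samples do not involve $f_l$. Every message it has received was sent by a neighbor $u$ in a round $t'+1$ with $t'\le t-1<\tau_l(u)$. That message therefore has index at most $l$. By induction on the round, $M_l$ is a function of $M_{<l}$ and the tables other than $f_l$. So Lemma 7 applies.

In particular, $M_k$ is a function of $(f_{<k},M_{<k})$. So is the output, because the output machine lies outside $H_k$. Now
$$\langle\mathbf e(\pi_{a,k}),\mathbf y_{a,k}\rangle=(-1)^{f_k(\pi_{a,k-1})}\langle\mathbf e(\pi_{a,k-1}),\mathbf y_{a,k}\rangle,$$
and $Q$ is even. By Lemma 7, this quantity is nonpositive with conditional probability at least $0.48$.

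All the $h_{a,l}$ are nonnegative, so Lemma 5 gives $\mathbb E\sum_lh_{a,l}(\widehat{\mathbf w})\ge0.49\cdot0.48$ for every $a$. Averaged over the tables, the excess risk is therefore at least
$$\frac{0.49\cdot0.48-0.1}{\Omega}\ge\frac1{8\Omega}\ge\frac1{96\,p\,(J+1)\sqrt{ns}},$$
by (5). Some fixed choice of tables attains this bound. Both $p$ and $J+1$ are $O(\log(2m))$, which completes the proof. ∎
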